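# A Multi-Point Law for the Interpolation Threshold in High-dimensional Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double-descent model of Deng, Kammoun and Thrampoulidis, a linear classifier is trained on the first $p$ features of $n$ samples. On one growing data set, the smallest separating model size is a random staircase $p_\star(n)$. We determine its joint law at any finite number of sample sizes, for logistic and Gaussian-mixture data. The limit is Gaussian, and each covariance is the value of a scalar concave program. For random labels this is a multi-point version of Cover's theorem: the limit has the marginals of a simple random walk, but it is not Markov and its local variance is nine times larger. We also show that the classifier at the threshold is unstable. Adding a fraction $\Delta$ of new samples changes a fraction of order $\Delta^{1/3}$ of its predictions. Both results follow from a joint limit theorem for the phase transitions of arbitrary convex cones probed by the same Gaussian matrix.

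## 1 Introduction

**Motivation.** Deng, Kammoun and Thrampoulidis [1] study a learner who keeps the first $p$ of $d$ Gaussian features. The two descents of the risk curve meet where the training set becomes linearly separable. They locate this threshold to first order and observe that it moves to the right as $n$ grows.

Their analysis treats one pair $(n,p)$ at a time. The training sets are nested, however: they are the upper-left corners of a single data table. Each table therefore has its own boundary $n\mapsto p_\star(n)$ between the two regimes. *What is the law of this boundary, and how does the interpolating classifier move along it?*

The question is nontrivial even for random labels. By the theorem of Cover and Wendel [2, 3], $p_\star(n)-1$ is then $\mathrm{Binomial}(n-1,1/2)$ for each $n$. This suggests that the boundary looks like a simple random walk at large scales. It does not.

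**Contributions.** Proposition 3.1 gives the joint probability of separability at several points of the critical window. Proposition 3.2 gives the overlap of the interpolators at two such points, and Proposition 3.3 derives the cube-root law with its constant.

For random labels and $n\le n'$, everything is expressed through one angle:
$$
\tan\theta-\theta=\pi\,\frac{n'-n}{n},\qquad \mathrm{Cov}\big(p_\star(n),p_\star(n')\big)\sim\frac n4\Big(1-\frac{2\theta-\sin2\theta}{\pi}\Big).
$$
The same $\theta$ is the limiting angle between the smallest interpolating models at $n$ and $n'$. One percent more data changes about 14% of the predictions.

The underlying results, Theorems A.1 and A.2, concern general convex cones and also apply to compressed sensing. They are stated on their own in Appendix A.

### 1.1 Related works

The separability threshold was located by Candès and Sur [4] for the logistic model, and in [1, 5] for misspecified models. Finite-sample separability probabilities are studied in [6].

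The closest work is the theory of conic phase transitions. The transition of a cone occurs at its statistical dimension [7, 8], and Goldstein, Nourdin and Peccati [9] proved that its shape is Gaussian; see [10] for recent central limit theorems for intrinsic volumes. Intrinsic volumes are rotation invariants of one cone, so they cannot determine a joint law, which depends on the relative position of the cones. We use the one-cone theorem of [9] as an input. We know of no earlier multi-cone version, even for nested orthants.

Fixed-point equations for the overlap of two estimators are known for penalized models [11]. Bellec and Koriyama [12] obtain one for the subsampled logistic maximum-likelihood estimator, strictly inside the non-separable phase. Our overlap equation is of the same kind, and its contraction property parallels theirs. It holds at the threshold, where there is no strongly convex objective, and it covers all near-interpolators.

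The proofs borrow three devices. These are Renegar's distance to ill-posedness [13], normal approximation through Gaussian covariance identities [14, 15], and Bolthausen's conditioning argument [16]. The link between fluctuations and overlaps under perturbation is a theme of [17].

## 2 Learning model

### 2.1 Data generation models

Fix $\eta_0\in\mathbb R^d$ with $\|\eta_0\|=r\ge0$. The pairs $(x_i,y_i)$, $i\ge1$, are iid from one of the two models of [1].

- **Logistic model:** $x\sim\mathcal N(0,I_d)$ and $\mathbb P(y=1\mid x)=(1+e^{-\langle x,\eta_0\rangle})^{-1}$, with $y=-1$ otherwise.
- **Gaussian mixture:** $y=\pm1$ and $x\mid y\sim\mathcal N(y\eta_0,I_d)$.

We write $z_i=y_ix_i$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Vectors are padded with zeros when needed.

### 2.2 Nested training sets

Let $s[p]$ be the norm of the first $p$ entries of $\eta_0$. Define
$$
\mathcal E_{\rm sep}(n,p)=\{\exists\beta\in\mathbb R^p:\ \langle z_i,\beta\rangle>0\ \ \forall i\le n\},\qquad p_\star(n)=\min\{p:\ \mathcal E_{\rm sep}(n,p)\text{ holds}\}.
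$$

### 2.3 Classification rule

A sequence of random unit vectors $\beta\in\mathbb R^p$ is a *near-interpolator* at $(n,p)$ if $\frac1n\sum_{i\le n}\langle z_i,\beta\rangle_-^2\to0$ in probability. On separable data this includes the max-margin direction, which is the limit of gradient descent studied in [1].

The *disagreement* of two classifiers on a fresh sample is
$$
\mathcal D(\beta,\beta')=\mathbb P_x\big(\langle x,\beta\rangle\langle x,\beta'\rangle<0\big).
$$

## 3 Sharp Asymptotics

### 3.1 Asymptotic setting

For $s\in[0,r]$, let $V_s$ have the law of $\langle z,e\rangle$, where $e$ is any unit vector with $\langle e,\eta_0\rangle=s$. With $H\sim\mathcal N(0,1)$ independent of $V_s$, the threshold function of [1] is
$$
g(s)=\min_{t\in\mathbb R}\mathbb E(H+tV_s)_-^2 .
$$
The objective is strictly convex, jointly continuous and uniformly coercive. Its minimizer $t(s)$ is therefore unique and continuous. Also $t(0)=0$ and $g(0)=1/2$.

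Fix $k$ and let $d\to\infty$. We consider points $(n_a,p_a)$, $a=1,\dots,k$, on the threshold curve:
$$
\frac{p_a}d\to\nu_a,\qquad s[p_a]\to s_a,\qquad \frac{n_a}d\to\tau_a=\frac{\nu_a}{\kappa_a},\qquad \kappa_a:=g(s_a),\tag{1}
$$
where $0<\nu_1<\dots<\nu_k\le1$.

For $a\le b$, put $c_{ab}=s_a/s_b$, with $0/0=1$. Let
$$
V_b=V_{s_b},\qquad V_a=c_{ab}V_b+\sqrt{1-c_{ab}^2}\,\xi ,
$$
where $\xi\sim\mathcal N(0,1)$ is independent. Then $V_a\sim V_{s_a}$. Jensen's inequality gives $\kappa_a\ge\kappa_b$, so $\tau_1<\dots<\tau_k$. Finally, with $t_a=t(s_a)$, set
$$
W_a=H_a+t_aV_a,\qquad W_b=H_b+t_bV_b .
$$
Under $\mathbb P_\rho$, the standard normals $H_a,H_b$ have correlation $\rho$ and are independent of $(V_a,V_b)$.

### 3.2 Joint law of the phase transitions

**Proposition 3.1 (Multi-point phase transition).** *Assume (1) and $(p_a-n_a\,g(s[p_a]))/\sqrt d\to x_a\in\mathbb R$ for each $a$. Then*
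$$
\mathbb P\Big(\bigcap_{a\le k}\mathcal E_{\rm sep}(n_a,p_a)\Big)\to\mathbb P(X_a\le x_a\ \ \forall a\le k),
$$
*where $X\sim\mathcal N(0,\Sigma)$ and, for $a\le b$,*
$$
\Sigma_{ab}=\max_{0\le\rho\le1}\Big\{\tau_a\,\mathrm{Cov}_\rho\big((W_a)_-^2,(W_b)_-^2\big)-2\nu_b\rho^2\Big\}.\tag{2}
$$

To read this as a statement about the staircase, suppose that $s[p]=s(p/d)$ for a continuous profile $s$. Suppose also that $\nu_k<1$ and that $g\circ s$ is differentiable at each $\nu_a$. Since $\{p_\star(n)\le p\}=\mathcal E_{\rm sep}(n,p)$, we obtain
$$
\Big(\frac{p_\star(\lfloor\tau_ad\rfloor)-\nu_ad}{\sqrt d}\Big)_{a\le k}\Longrightarrow\Big(\frac{X_a}{1-\tau_a(g\circ s)'(\nu_a)}\Big)_{a\le k}.\tag{3}
$$

### 3.3 Classifiers at the threshold

The maximizer in (2) determines the overlap of the classifiers.

**Proposition 3.2 (Overlap).** *Assume (1), let $a<b$, and put $\Delta=\tau_b/\tau_a-1$. The maximizer $\rho_{ab}$ in (2) is the unique solution in $[0,1]$ of*
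$$
\mathbb E_\rho\big[(W_a)_+(W_b)_-\big]=\Delta\,\kappa_b\,\rho.\tag{4}
$$
*For any near-interpolators $\beta_a$ at $(n_a,p_a)$ and $\beta_b$ at $(n_b,p_b)$,*
$$
\langle\beta_a,\beta_b\rangle\xrightarrow{P}\frac{\rho_{ab}+c_{ab}t_at_b}{\sqrt{(1+t_a^2)(1+t_b^2)}},\qquad
\mathcal D(\beta_a,\beta_b)\xrightarrow{P}\mathcal D_{ab}:=\mathbb P_{\rho_{ab}}(W_aW_b<0).
$$

In the setting of (3), this applies to the smallest interpolating models. One chooses $p_a=\nu_ad+o(d)$ that exceeds $p_\star(n_a)$ with probability tending to one, and pads with zeros.

**Proposition 3.3 (Cube-root law).** *Fix $(\nu_a,s_a)$ and let $f$ be the density of $W_a$ at zero. Let $\nu_b>\nu_a$ and $s_b\in[s_a,r]$ vary in any way such that $\Delta\to0$. Then*
$$
\mathcal D_{ab}=(1+o(1))\Big(\frac{12\,\kappa_af^2}{\pi}\,\Delta\Big)^{1/3}.
$$

The constant does not depend on how informative the added features are.

### 3.4 Random labels

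**Corollary 3.1 (Multi-point Cover theorem).** *Let $r=0$, with an unlimited supply of features. As $N\to\infty$, the finite-dimensional distributions and covariances of $(p_\star(\lfloor\tau N\rfloor)-\tau N/2)/\sqrt N$ converge to those of a centered Gaussian process $X$. For $0<\tau\le\tau'$,*
$$
\mathbb E X(\tau)X(\tau')=\frac\tau4\Big(1-\frac{2\theta-\sin2\theta}\pi\Big),\qquad\tan\theta-\theta=\pi\Big(\frac{\tau'}\tau-1\Big),\quad\theta\in[0,\tfrac\pi2).
$$
*The angle between interpolators of minimal size at the two sample sizes tends to $\theta$ in probability. The process $X$ is not Markov, and*
$$
\mathrm{Var}\big(X(\tau')-X(\tau)\big)\sim\tfrac94(\tau'-\tau)\qquad\text{as }\tau'\downarrow\tau .
$$

The proofs of this section are in Appendices C and D.

## 4 Numerical results and discussion

The table evaluates the formulas of Corollary 3.1; it is not a simulation.

| $n'/n$ | Correlation of the thresholds | Correlation for a random walk | Predictions changed, $\theta/\pi$ |
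|---|---|---|---|
| 1.01 | 0.960 | 0.995 | 14.1% |
| 1.1 | 0.725 | 0.953 | 27.7% |
| 1.5 | 0.343 | 0.816 | 39.1% |
| 2 | 0.194 | 0.707 | 43.0% |

The variance of $p_\star(n)$ grows at rate $1/4$, while short macroscopic increments have variance at rate $9/4$. Most of a local fluctuation is therefore undone later. A data set that is unusually hard to separate retains little of this difficulty after it doubles in size.

The instability of the classifier cannot be removed by warm starts or by a different implicit bias, because Proposition 3.2 covers every near-interpolator. It is also invisible in the risk curve, which depends only on the marginal law of each $W_a$.

## 5 Future work

We prove convergence of finite-dimensional distributions, without rates or tightness in a path space. Proposition 3.3 takes $d\to\infty$ before $\Delta\to0$, so individual steps of the staircase are not covered. Non-Gaussian features and the motion of the max-margin classifier away from the threshold are also left open.

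## Appendix A. Main Analysis Tool

### A.1 Known results

Let $C\ne\{0\}$ be a closed convex cone in $\mathbb R^n$, with projection $\Pi_C$ and polar $C^\circ$. Every $x$ is the orthogonal sum $\Pi_Cx+\Pi_{C^\circ}x$. In particular, $\langle x,\lambda\rangle\le\langle\Pi_Cx,\lambda\rangle$ for $\lambda\in C$. For $h\sim\mathcal N(0,I_n)$, put
$$
\delta(C)=\mathbb E\|\Pi_Ch\|^2,\qquad m(C)=\mathbb E\,\Pi_Ch .
$$
Let $G$ be an $n\times n$ standard Gaussian matrix and $G_p$ its first $p$ columns. Define
$$
T(C)=\min\{p:\ \ker G_p^\top\cap C=\{0\}\}.
$$
We use four known facts.

**(K1) One cone** [7, Prop. 5.9], [8], [9, Thm. 1.1]. There is an integer random variable $I$ such that $\|\Pi_Ch\|^2\sim\chi^2_I$ and
$$
\mathbb P(I\le p-1)\le\mathbb P(T(C)\le p)\le\mathbb P(I\le p).
$$
If $\liminf\mathrm{Var}(I)/n>0$, then $(I-\delta)/\sqrt{\mathrm{Var}\,I}\Rightarrow\mathcal N(0,1)$.

It follows that one can couple $I\le T\le I+1$, and that $\mathbb EI=\delta$ and $\mathrm{Var}\,I=\mathrm{Var}\|\Pi_Ch\|^2-2\delta$. Jensen's inequality and Gaussian concentration give $\mathbb E(I-\delta)^4=O(n^2)$.

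**(K2) Gordon's inequality** [18]. For compact $A,B$, continuous $\psi$, and independent standard Gaussian $Z,h,h'$,
$$
\mathbb P\Big(\min_{x\in A}\max_{y\in B}\{x^\top Zy+\psi(x,y)\}<c\Big)\le2\,\mathbb P\Big(\min_{x\in A}\max_{y\in B}\{\|y\|\langle h,x\rangle+\|x\|\langle h',y\rangle+\psi(x,y)\}\le c\Big).
$$

**(K3) Singular values.** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie between $\sqrt n-\sqrt p-O_P(1)$ and $\sqrt n+\sqrt p+O_P(1)$.

**(K4) Interpolation.** Let $h_\rho=\rho h+\sqrt{1-\rho^2}\,h'$. If $f_1,f_2$ and their weak gradients are square integrable, then
$$
\tfrac{d}{d\rho}\,\mathbb Ef_1(h)f_2(h_\rho)=\mathbb E\langle\nabla f_1(h),\nabla f_2(h_\rho)\rangle .
$$

### A.2 Extension to several cones

For cones $C_a,C_b\subset\mathbb R^n$, write $\delta_\vee=\max(\delta_a,\delta_b)$ and define
$$
K_{ab}(\rho)=\mathrm{Cov}\big(\|\Pi_ah\|^2,\|\Pi_bh_\rho\|^2\big),\qquad S_{ab}=\max_{|\rho|\le1}\{K_{ab}(\rho)-2\delta_\vee\rho^2\}.\tag{5}
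$$

**Theorem A.1 (Joint phase transitions).** *Fix $k$. Let $C_1,\dots,C_k\subset\mathbb R^n$ be any sequences of nonzero closed convex cones, with $n\to\infty$. Then*
$$
\mathrm{Cov}\big(T(C_a),T(C_b)\big)=S_{ab}+o(n).
$$
*If $S/n\to\Sigma$, then $\big((T(C_a)-\delta_a)/\sqrt n\big)_{a\le k}\Rightarrow\mathcal N(0,\Sigma)$. Moreover,*
$$
2\langle m_a,m_b\rangle^2/\delta_\vee\le S_{ab}\le4|\langle m_a,m_b\rangle|.\tag{6}
$$

Call a sequence of cones *non-degenerate* if $\|m(C)\|^2\ge cn$ for some $c>0$. We have $m(C^\circ)=-m(C)$ and $\delta(C^\circ)=n-\delta(C)$. Hence the polar is also non-degenerate, and $cn\le\delta\le(1-c)n$.

**Theorem A.2 (Overlap).** *Let $C_1,C_2$ be non-degenerate, with $\limsup\delta_1/\delta_2<1$, and let $p_a=\delta_a+o(n)$. Let $u_a\in\mathbb R^{p_a}$ be random unit vectors with $\mathrm{dist}(G_{p_a}u_a,C_a^\circ)=o_P(\sqrt n)$. Then $\langle u_1,u_2\rangle$ differs by $o_P(1)$ from the unique maximizer in (5).*

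*Remark 1 (Independence).* By (6), limiting covariances are never negative. On the scale $\sqrt n$, two thresholds are asymptotically independent exactly when $\langle m_a,m_b\rangle=o(n)$. For the $\ell_1$ descent cone at $x$, symmetry makes $m$ a multiple of $\mathrm{sign}(x)$. Thus two signals with orthogonal sign patterns need asymptotically independent numbers of measurements from the same Gaussian stream, even if their supports coincide.

*Remark 2 (A solvable check).* Take circular cones with a common axis $e$ and $\delta_a/n\to\gamma_a$, where $0<\gamma_1\le\gamma_2<1$. Their thresholds are passage times of the squared projection of $e$ onto the range of $G_p$. This is a Dirichlet partial-sum process, which gives the limiting covariance $2\gamma_1(1-\gamma_2)$. On the other hand,
$$
K_{12}(\rho)/n\to4\rho\sqrt{\gamma_1\gamma_2(1-\gamma_1)(1-\gamma_2)}+2\gamma_1\gamma_2\rho^2,
$$
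and (5) returns the same value.

## Appendix B. Proofs for Appendix A.2

We express the event $\{T\le p\}$ through the sign of a Lipschitz function whose gradient has rank one. We then compute the overlaps of these gradients for correlated matrices and integrate them with (K4).

### B.1 The scalar program

Let $\varphi_{ab}(\rho)=\mathbb E\langle\Pi_ah,\Pi_bh_\rho\rangle$ and $\delta_\wedge=\min(\delta_a,\delta_b)$. For $t\in(0,1]$, let $\Psi_t(\rho)=K_{ab}(\rho)-2\delta_\vee\rho^2/t^2$.

**Lemma B.1.** *Put $q=t^2\delta_\wedge/\delta_\vee$. If $q<1$, the map $\rho\mapsto t^2\varphi_{ab}(\rho)/\delta_\vee$ is a $q$-contraction of $[-1,1]$. Its fixed point $\rho_t$ satisfies $|\rho_t|\le t^2$ and is the unique maximizer of $\Psi_t$. Furthermore, (6) holds, $S_{aa}=\mathrm{Var}\,I_a$, and*
$$
S_{ab}=\int_0^14\delta_\vee\,\rho_t^2\,t^{-3}\,dt.\tag{7}
$$

*Proof.* The gradient of $\|\Pi h\|^2$ is $2\Pi h$. The Jacobian of $\Pi$ is symmetric with eigenvalues in $[0,1]$, and its expected trace is $\mathbb E\langle h,\Pi h\rangle=\delta$. So (K4) gives $K'=4\varphi$ and $0\le\varphi'\le\delta_\wedge$. Cauchy–Schwarz gives $|\varphi|\le\delta_\vee$. Since $\Psi_t'=4(\varphi-\delta_\vee\rho/t^2)$, the claims about $\rho_t$ follow.

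Next, $\Psi_1(0)=0$, $\Psi_1'(0)=4\langle m_a,m_b\rangle$ and $-4\delta_\vee\le\Psi_1''\le0$. This yields (6), taking $\rho=\langle m_a,m_b\rangle/\delta_\vee$ for the lower bound. When $a=b$ we have $\Psi_1'(1)=0$, so $S_{aa}=\Psi_1(1)=\mathrm{Var}\,I_a$.

Finally, $\max\Psi_t$ is continuous on $(0,1]$ and tends to $0$ as $t\to0$. By the envelope theorem, its derivative on $(0,1)$ is the integrand in (7). ∎

### B.2 Uniqueness of certificates

In B.2–B.4, cones are non-degenerate, $p=\delta(C)+o(n)$, and $Z$ is an $n\times p$ standard Gaussian matrix. We use two kinds of random unit vectors.

- A *dual certificate* is $\lambda\in\mathbb R^n$ with $\mathrm{dist}(\lambda,C)=o_P(1)$ and $\|Z^\top\lambda\|=o_P(\sqrt n)$.
- A *primal certificate* is $u\in\mathbb R^p$ with $\mathrm{dist}(Zu,C^\circ)=o_P(\sqrt n)$.

By (K3), a dual certificate may be moved into $C$ at cost $o_P(1)$. Put $\ell=m/\|m\|\in C$ and $\omega=\|m\|/\sqrt\delta\in[\sqrt c,1]$.

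**Lemma B.2.** *Certificates of both kinds exist, and any two of the same kind differ by $o_P(1)$. Every dual certificate satisfies $\langle\ell,\lambda\rangle=\omega+o_P(1)$.*

*Proof. Dual existence.* Let $p'=\min(p,\lfloor\delta-n^{2/3}\rfloor)$. By (K1), with probability tending to one, some unit $\lambda\in C$ is orthogonal to the first $p'$ columns of $Z$. Choose it as a function of those columns. Then $\|Z^\top\lambda\|^2\sim\chi^2_{p-p'}$, which is $o_P(n)$.

*Dual uniqueness.* Let $\hat h=\Pi h/\|\Pi h\|$. Both $\|\Pi h\|$ and $\langle\ell,\Pi h\rangle$ are 1-Lipschitz in $h$, so $\langle\ell,\hat h\rangle=\omega+o_P(1)$. Fix $\varepsilon\in(0,1)$, and let $A$ be the set of unit $\lambda\in C$ with $|\langle\ell,\lambda\rangle-\omega|\ge\varepsilon$. Uniformly on $A$,
$$
\langle h,\lambda\rangle\le\|\Pi h\|\big(1-\tfrac12\|\lambda-\hat h\|^2\big)\le\sqrt\delta\,(1-\varepsilon^2/2)+o_P(\sqrt n).
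$$
In (K2), the auxiliary value for $\min_A\|Z^\top\lambda\|$ has the law of $\|h'\|-\max_A\langle h,\lambda\rangle$, with $h'\in\mathbb R^p$. Hence $\min_A\|Z^\top\lambda\|\ge\varepsilon^2\sqrt\delta/4$ with probability tending to one. This proves the last claim of the lemma.

Now let $\lambda,\lambda'$ be dual certificates. Then $\|\lambda+\lambda'\|\ge2\omega-o_P(1)$, so their normalized sum is also a certificate. Therefore $2\omega/\|\lambda+\lambda'\|=\omega+o_P(1)$, which forces $\|\lambda-\lambda'\|=o_P(1)$.

*Primal certificates.* The range of $Z$ is a uniformly distributed subspace. On an enlarged probability space, it equals $\ker\tilde Z^\top$ for an $n\times(n-p)$ standard Gaussian $\tilde Z$. Here $n-p=\delta(C^\circ)+o(n)$. By (K3), all singular values of $Z$ and $\tilde Z$ are of order $\sqrt n$.

Thus $u$ is a primal certificate exactly when $Zu/\|Zu\|$ is a dual certificate for $(C^\circ,\tilde Z)$. Every such dual certificate lies within $o_P(1)$ of the range of $Z$. Existence and uniqueness follow from the dual case. ∎

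### B.3 Overlaps of certificates

Let $M$ be an $n\times2n$ standard Gaussian matrix, and fix $L$. An algorithm chooses $\lambda^1,w^1,\dots,\lambda^L,w^L$ in this order and receives the answers $M^\top\lambda^j$ and $Mw^j$. Each query is a function of the earlier answers. By Gram–Schmidt, inserting arbitrary directions when needed, we may assume that $\Lambda=[\lambda^j]$ and $U=[w^j]$ have orthonormal columns.

**Lemma B.3.** *On an enlarged probability space there are standard Gaussian matrices $\Gamma\in\mathbb R^{n\times L}$ and $\Gamma'\in\mathbb R^{2n\times L}$ such that*
$$
MU=\Gamma+\Lambda\Gamma'^\top U+O_P(1),\qquad M^\top\Lambda=\Gamma'+U\Gamma^\top\Lambda+O_P(1).\tag{8}
$$

*Proof.* Let $A_j$ project onto the span of $\lambda^1,\dots,\lambda^j$, and $B_j$ onto the span of $w^1,\dots,w^j$. With independent standard Gaussian vectors $\zeta_j,\zeta_j'$, define the columns
$$
\Gamma_j'=(I-B_{j-1})M^\top\lambda^j+B_{j-1}\zeta_j',\qquad\Gamma_j=(I-A_j)Mw^j+A_j\zeta_j .
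$$
By induction, given the answers so far, the compression of $M$ to the orthogonal complements of the queries is standard Gaussian. So each column is standard Gaussian given the past.

If $i\le j$, then $\langle\lambda^i,Mw^j\rangle=\langle\Gamma_i',w^j\rangle$, while $\langle\lambda^i,\Gamma_j\rangle=\langle\lambda^i,\zeta_j\rangle=O_P(1)$. If $i>j$, then $\langle\lambda^i,Mw^j\rangle=\langle\lambda^i,\Gamma_j\rangle$, while $\langle\Gamma_i',w^j\rangle=\langle\zeta_i',w^j\rangle=O_P(1)$. Thus
$$
\Lambda^\top MU=\Lambda^\top\Gamma+\Gamma'^\top U+O_P(1).
$$
Together with $(I-A_L)(MU-\Gamma)=0$ and $(I-B_L)(M^\top\Lambda-\Gamma')=0$, this gives (8). ∎

**Lemma B.4.** *Fix $t\in(0,1]$ and let $G^t=tG+\sqrt{1-t^2}\,G'$, with $G'$ an independent copy of $G$. Let $(\lambda_1,u_1)$ be certificates for $(C_1,G_{p_1})$, and $(\lambda_2,u_2)$ for $(C_2,G^t_{p_2})$. Then $\rho=t\langle u_1,u_2\rangle$ satisfies*
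$$
\langle\lambda_1,\lambda_2\rangle=\frac{\varphi_{12}(\rho)}{\sqrt{\delta_1\delta_2}}+o_P(1),\qquad\rho=\frac{t^2\varphi_{12}(\rho)}{\delta_\vee}+o_P(1).
$$

*Proof.* Put $M=[G,G']$. The two matrices are $Z_a=MQ_a$ for deterministic isometries $Q_a$. With $P_a=Q_aQ_a^\top$, we have
$$
\mathrm{tr}(P_1P_2)=t^2\min(p_1,p_2),\qquad\rho=\langle Q_1u_1,Q_2u_2\rangle.
$$
By Lemma B.2, it suffices to prove the claim for one choice of certificates.

*Step 1: construction.* For each $a$, minimize $\|Z_a^\top\lambda\|^2/(2n)$ over the convex set
$$
\{\lambda\in C_a:\ \|\lambda\|\le1,\ \langle\ell_a,\lambda\rangle\ge\omega_a/2\}.
$$
The minimum is $o_P(1)$ by Lemma B.2. Run $J$ steps of projected gradient descent from $\ell_a$ with step size $1/9$. When $\|M\|\le3\sqrt n$, the excess objective is at most $18/J$ [19, Thm. 3.1]. Let $\lambda_a\in C_a$ be the normalized final iterate.

Both runs, including queries of the final iterates, fit Lemma B.3 with $L=2J+2$. In particular, $\lambda_a=\Lambda x_a$ for a unit vector $x_a$.

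For fixed $J$, uniformly over unit $y,y'\in\mathbb R^L$ and $a,b\in\{1,2\}$,
$$
\begin{aligned}
\langle\Pi_a\Gamma y,\Pi_b\Gamma y'\rangle&=\varphi_{ab}(\langle y,y'\rangle)+o_P(n),\\
\langle P_a\Gamma'y,P_b\Gamma'y'\rangle&=\langle y,y'\rangle\,\mathrm{tr}(P_aP_b)+o_P(n).
\end{aligned}\tag{9}
$$
Indeed, for fixed $y,y'$ the variances are $O(n)$ by the Poincaré inequality. A finite net gives uniformity, because $\|\Gamma\|,\|\Gamma'\|\le2\sqrt n$ with probability tending to one.

Now let $J\to\infty$ so slowly that (9) and these norm bounds still hold, and that the errors in (8) are $o_P(\sqrt n)$. Then each $\lambda_a$ is a dual certificate.

*Step 2: criticality determines the certificates.* Drop the index $a$. Put $v=\Gamma^\top\lambda/\sqrt\delta$ and $y=v/\|v\|$. Multiply the second identity in (8) by $P$ on the left and by $x$ on the right. Since $PM^\top\lambda=o_P(\sqrt n)$,
$$
PUv=-P\Gamma'x/\sqrt\delta+o_P(1).
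$$
By (9) and $p/\delta\to1$, the right side has norm $1+o_P(1)$. Hence $\|v\|\ge1-o_P(1)$. On the other hand,
$$
\sqrt\delta\,\|v\|=\langle\Gamma y,\lambda\rangle\le\langle\Pi\Gamma y,\lambda\rangle\le\|\Pi\Gamma y\|=\sqrt\delta\,(1+o_P(1)).
$$
All these inequalities are therefore asymptotically tight, and $\|PUy\|=1+o_P(1)$. It follows that
$$
\lambda=\Pi\Gamma y/\sqrt\delta+o_P(1),\qquad Uy=-P\Gamma'x/\sqrt\delta+o_P(1).\tag{10}
$$
Insert (10) into the first identity in (8), and use $\Gamma'^\top P\Gamma'=pI+o_P(n)$. This gives
$$
MUy=\Gamma y-\sqrt\delta\,\lambda+o_P(\sqrt n)=\Pi_{C^\circ}\Gamma y+o_P(\sqrt n).
$$
So the normalization $u$ of $Q^\top Uy$ is a primal certificate, and $Qu=Uy+o_P(1)$.

*Step 3: overlaps.* We have $\rho=\langle y_1,y_2\rangle+o_P(1)$. The first relation in (10), together with (9), gives the formula for $\langle\lambda_1,\lambda_2\rangle$. Since $\langle x_1,x_2\rangle=\langle\lambda_1,\lambda_2\rangle$, the second relation gives
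$$
\rho=\langle\lambda_1,\lambda_2\rangle\,\frac{\mathrm{tr}(P_1P_2)}{\sqrt{\delta_1\delta_2}}+o_P(1).
$$
Combining the two formulas proves the lemma. ∎

**Proof of Theorem A.2.** Apply Lemma B.4 with $t=1$, and use the contraction of Lemma B.1. ∎

### B.4 A signed distance

Define the Lipschitz function $F=F^+-F^-$, where
$$
F^+(Z)=\min_{\lambda\in C,\ \|\lambda\|=1}\|Z^\top\lambda\|,\qquad F^-(Z)=\min_{\|u\|=1}\|\Pi_CZu\|.
$$

**Lemma B.5.** *We have $F>0$ exactly when $\ker Z^\top\cap C=\{0\}$. Almost surely $\nabla F(Z)=-\lambda u^\top$, where $\lambda$ is a dual certificate and $u$ is a primal certificate.*

*Proof. Sign.* Suppose $F^+>0$. If $Z^\top C=\mathbb R^p$, then every $\lambda\in C$ has a partner $\lambda'\in C$ with $Z^\top(\lambda+\lambda')=0$, so $\lambda'=-\lambda$. Then $C$ is a subspace, contradicting $m\ne0$. Hence the convex cone $Z^\top C$ lies in a half-space. This means that $Zu\in C^\circ$ for some $u\ne0$, so $F^-=0$. The first claim follows.

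*The set $\{F=0\}$ is null.* On this set there are $\lambda\in C\setminus\{0\}$ and $u\ne0$ with $Z^\top\lambda=0$ and $\mu:=Zu\in C^\circ$. Since $\lambda\perp\mu$, they are the projections of $x=\lambda+\mu$ onto $C$ and $C^\circ$. Scale $u$ so that $u_j=\pm1$ for some $j$, and choose $i$ with $\lambda_i\ne0$.

Then $Z$ is a locally Lipschitz function of $x$, the other entries of $u$, and the entries of $Z$ outside row $i$ and column $j$. These are $n+(p-1)+(n-1)(p-1)=np$ parameters. The function is constant along $x=c\lambda+\mu$, $c>0$, so all its nonempty fibres are uncountable. By the area formula, its image is null. There are finitely many choices of $i$, $j$ and the sign.

*Gradient.* Let $F$ be differentiable at $Z$. If $F>0$, take a minimizer $\lambda$ and put $u=-Z^\top\lambda/F$. The envelope theorem gives $\nabla F=-\lambda u^\top$. The form $\|Z^\top\lambda'\|^2-F^2\|\lambda'\|^2$ is nonnegative on $C$ and vanishes at $\lambda$. Its first-order condition reads $Zu+F\lambda\in C^\circ$.

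If $F<0$, take a minimizer $u$ and put $\lambda=\Pi_CZu/|F|$. Again $\nabla F=-\lambda u^\top$, and the Lagrange condition reads $Z^\top\lambda=|F|u$.

In both cases $\|Z^\top\lambda\|=|F|$ and $\mathrm{dist}(Zu,C^\circ)\le|F|$. Finally, $|F|=o_P(\sqrt n)$ because certificates exist. ∎

### B.5 Proof of Theorem A.1

Pass to a subsequence along which $S/n\to\Sigma$ and each $\|m_a\|^2/n$ converges. If the latter limit is zero, then row $a$ of $\Sigma$ vanishes by (6), and $(T_a-\delta_a)/\sqrt n\to0$ in $L^2$ by (K1). We may therefore assume that all cones are non-degenerate. Then $\Sigma_{aa}>0$ by (6).

Fix $x\in\mathbb R^k$ and put $p_a=\lfloor\delta_a+x_a\sqrt n\rfloor$. Let $X_a(G)=2\sqrt{\delta_a/n}\,F_a(G_{p_a})$, so that $\{T_a\le p_a\}=\{X_a>0\}$. For fixed $t\in(0,1)$, Lemmas B.1, B.4 and B.5 give
$$
\langle\nabla X_a(G),\nabla X_b(G^t)\rangle=\frac4n\,\varphi_{ab}(\rho_t)\,\frac{\rho_t}t+o_P(1)=\frac{4\delta_\vee\rho_t^2}{nt^3}+o_P(1).
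$$
This includes the case $a=b$. The left side and the deterministic term are both bounded by $4$.

Let $X=\sum_av_a(X_a-\mathbb EX_a)$ for a fixed $v\in\mathbb R^k$, and let $\chi(y)=\mathbb Ee^{iyX}$. By (K4), dominated convergence and (7),
$$
\chi'(y)=-y\int_0^1\mathbb E\big[e^{iyX(G)}\langle\nabla X(G),\nabla X(G^t)\rangle\big]\,dt=-y\,\big(v^\top\Sigma v\,\chi(y)+o(1)\big),
$$
with $o(1)$ uniform in $y$. Hence $(X_a-\mathbb EX_a)_a\Rightarrow\mathcal N(0,\Sigma)$.

It remains to identify the means. With $\Phi$ the normal distribution function, we have shown that
$$
\mathbb P(X_a>0)=\Phi\big(\mathbb EX_a/\sqrt{\Sigma_{aa}}\big)+o(1).
$$
By (K1), the same probability tends to $\Phi(x_a/\sqrt{\Sigma_{aa}})$. Thus $\mathbb EX_a\to x_a$. By symmetry of the Gaussian law, $\mathbb P(T_a\le p_a\ \forall a)$ converges to the distribution function of $\mathcal N(0,\Sigma)$ at $x$.

The fourth-moment bound in (K1) gives convergence of covariances. Every subsequence has a further subsequence of the kind considered, so the theorem follows. ∎

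## Appendix C. Separability and interpolators

### C.1 Reduction to cones

Split the first $p_k$ coordinates into blocks ending at $p_1,\dots,p_k$. In block $j$, choose an orthonormal basis whose first vector $e^j$ points along the restriction of $\eta_0$ to that block. Any basis will do if the restriction vanishes.

Put $Y_i=(\langle z_i,e^j\rangle)_{j\le k}$. These rows are iid. Their law converges, with all moments bounded, to a law with positive density. The other basis vectors are orthogonal to $\eta_0$, so the corresponding coordinates of $z_i$ are iid standard normal and independent of $Y$. With $n=n_k$, take them as the first $p_k-k$ columns of $G$.

Define
$$
C_a=\Big\{\lambda\in\mathbb R_+^n:\ \lambda_i=0\ \ (i>n_a),\quad\sum_i\lambda_iY_{ij}=0\ \ (j\le a)\Big\}.
$$
By Gordan's alternative,
$$
\mathcal E_{\rm sep}(n_a,p_a)=\{T(C_a)\le p_a-a\}.\tag{11}
$$
The polar $C_a^\circ$ consists of all $\mu$ such that, for some $\alpha\in\mathbb R^a$, $\mu_i\le\langle Y_i,\alpha\rangle$ for every $i\le n_a$. Writing $H_i=-h_i$, we get
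$$
\|\Pi_ah\|^2=\min_{\alpha\in\mathbb R^a}\mathcal L(\alpha),\qquad\mathcal L(\alpha)=\|D(\alpha)\|^2,\qquad D(\alpha)_i=(H_i+\langle Y_i,\alpha\rangle)_-\mathbf 1_{i\le n_a}.
$$
Moreover, $\Pi_ah=D(\hat\alpha)$ at a minimizer $\hat\alpha$.

Let $e_a\in\mathbb R^a$ be the direction of the first $p_a$ entries of $\eta_0$ in these coordinates. Components of $\alpha$ orthogonal to $e_a$ only add independent centered noise. Hence $l(\alpha)=\mathbb E\mathcal L(\alpha)/n_a$ has minimum $g(s[p_a])$, attained at $\alpha_a=t(s[p_a])\,e_a$. The pair $(\langle Y_i,\alpha_a\rangle,\langle Y_i,\alpha_b\rangle)$ converges in law to $(t_aV_a,t_bV_b)$.

**Lemma C.1.** *Let $D_a=D(\alpha_a)$ and $R=\|D_a\|^2-\|\Pi_ah\|^2$. Then*
$$
\mathbb E\|\Pi_ah-D_a\|^2=o(d),\qquad\mathrm{Var}(R\mid Y)=o_P(d),\qquad\mathbb E[R\mid Y]=o_P(\sqrt d).
$$

*Proof.* The gradient $\nabla\mathcal L(\alpha_a)$ is a centered iid sum, so it is $O_P(\sqrt d)$. On the unit ball around $\alpha_a$, the Hessian of $\mathcal L$ dominates
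$$
2\sum_{i\le n_a}Y_iY_i^\top\,\mathbf 1\{H_i<-(\|\alpha_a\|+1)\|Y_i\|\},
$$
restricted to $\mathbb R^a$. This is at least $c\,d\,I$ with probability tending to one. By convexity, $\hat\alpha-\alpha_a=O_P(d^{-1/2})$. Hence $R=O_P(1)$ and $\|\Pi_ah-D_a\|=O_P(1)$.

Also $\|\Pi_ah-D_a\|^2\le4\|D_a\|^2$, and $\|D_a\|^2/d$ is bounded in $L^2$. This gives the first claim. The Poincaré inequality in $h$ gives the second, because $\nabla_hR=2(D_a-\Pi_ah)$. The third follows from the second and $R=O_P(1)$. ∎

### C.2 Proof of Proposition 3.1

By Lemma C.1,
$$
\delta(C_a)=\sum_{i\le n_a}\mathbb E[D_{a,i}^2\mid Y_i]+o_P(\sqrt d).
$$
The central limit theorem shows that $\big((\delta(C_a)-n_ag(s[p_a]))/\sqrt d\big)_a\Rightarrow\mathcal N(0,\Sigma')$. For $a\le b$, with $V=(V_a,V_b)$,
$$
\Sigma'_{ab}=\tau_a\,\mathrm{Cov}\big(\mathbb E[(W_a)_-^2\mid V],\ \mathbb E[(W_b)_-^2\mid V]\big).
$$
In particular, $\delta(C_a)/d\to\nu_a$. The cones are non-degenerate with probability tending to one, since $\|m(C_a)\|^2=\|\mathbb E[D_a\mid Y]\|^2+o_P(d)$.

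Lemma C.1 and the law of large numbers also give
$$
K_{ab}(\rho)/d\xrightarrow{P}\tau_a\,\mathbb E\,\mathrm{Cov}_\rho\big((W_a)_-^2,(W_b)_-^2\mid V\big).\tag{12}
$$
The convergence is uniform in $\rho$, because $K_{ab}$ is $4n$-Lipschitz. Both cones lie in the orthant, so $K_{ab}'=4\varphi_{ab}\ge0$ and the maximum in (5) is attained in $[0,1]$. By the law of total covariance, $S/d\to\Sigma-\Sigma'$ in probability.

Apply Theorem A.1 given $Y$, along subsequences on which these limits in probability hold almost surely. The conditional law of $\big((T(C_a)-\delta(C_a))/\sqrt d\big)_a$ converges in probability to $\mathcal N(0,\Sigma-\Sigma')$. This limit does not depend on $Y$, so
$$
\big((T(C_a)-n_ag(s[p_a]))/\sqrt d\big)_a\Rightarrow\mathcal N(0,\Sigma).
$$
Since $\Sigma_{aa}>0$, the proposition follows from (11). ∎

### C.3 Proof of Proposition 3.2

*The scalar equation.* By Lemma B.1 and (12), the objective in (2) is strongly concave when $\nu_a<\nu_b$. Its derivative is
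$$
4\big(\tau_a\,\mathbb E_\rho[(W_a)_-(W_b)_-]-\nu_b\rho\big).
$$
This is positive at $0$, and it is negative at $1$ by Cauchy–Schwarz.

Optimality of $t_b$ gives $\mathbb E[V_b(W_b)_-]=0$. Therefore $\mathbb E[H_b(W_b)_-]=-\kappa_b$ and $\mathbb E_\rho[W_a(W_b)_-]=-\rho\kappa_b$. Substituting $(W_a)_-=(W_a)_+-W_a$ and $\nu_b=\tau_b\kappa_b$ turns the first-order condition into (4).

*The noise coordinates.* In the basis of C.1, write $\beta_a=(\alpha,w)$ with $\alpha\in\mathbb R^a$. On the first $n_a$ rows,
$$
\|(Y\alpha+Gw)_-\|=o_P(\sqrt d).
$$
With probability tending to one, $\|G\|=O(\sqrt d)$ and $\|(Y\alpha)_-\|\ge c\sqrt d\,\|\alpha\|$ for all $\alpha$. Hence $\|w\|$ is bounded away from zero.

Put $u_a=-w/\|w\|$ and $\tilde\alpha=\alpha/\|w\|$. Then $\|(Gu_a-Y\tilde\alpha)_+\|=o_P(\sqrt d)$ on these rows, so $u_a$ is a primal certificate for $C_a$. Theorem A.2, applied given $Y$, and (12) yield $\langle u_a,u_b\rangle\to\rho_{ab}$ in probability.

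*The signal coordinates.* For fixed $\alpha'$, apply (K2) on the first $n_a$ rows to
$$
\min_{\|u\|=1}\|(Gu-Y\alpha')_+\|=\min_{\|u\|=1}\ \max_{\lambda\ge0,\ \|\lambda\|\le1}\langle\lambda,Gu-Y\alpha'\rangle .
$$
The auxiliary value is at least
$$
\|(h-Y\alpha')_+\|-\|h'\|=\sqrt{n_a}\big(\sqrt{l(\alpha')}-\sqrt{\kappa_a}\big)+o_P(\sqrt d).
$$
The minimum is $O_P(\sqrt d)$-Lipschitz in $\alpha'$, so this lower bound holds uniformly on bounded sets. Thus $l(\tilde\alpha)\le\kappa_a+o_P(1)$. Strong convexity of $l$ on bounded sets gives $\tilde\alpha=\alpha_a+o_P(1)$.

We have shown that
$$
\beta_a=(\alpha_a,-u_a)/\sqrt{1+t_a^2}+o_P(1).
$$
Since $\langle\alpha_a,\alpha_b\rangle\to c_{ab}t_at_b$, the overlap formula follows. For a fresh $z$, the conditional law of $(\langle z,\beta_a\rangle,\langle z,\beta_b\rangle)$ converges to that of
$$
\big(W_a/\sqrt{1+t_a^2},\ W_b/\sqrt{1+t_b^2}\big)
$$
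under $\mathbb P_{\rho_{ab}}$. Neither coordinate has an atom at zero, so the disagreement converges as claimed. ∎

## Appendix D. Explicit formulas

### D.1 Proof of Proposition 3.3

By (1), $\kappa_a/\kappa_b\le1+\Delta$. Consider the function
$$
(\alpha,\gamma)\mapsto\mathbb E(H+\alpha V_b+\gamma\xi)_-^2 .
$$
It has minimum $\kappa_b$ at $(t_b,0)$ and equals $\kappa_a$ at $t_a\big(c_{ab},\sqrt{1-c_{ab}^2}\big)$. It is strongly convex on bounded sets, uniformly in $s_b\in[0,r]$. The two points are therefore within $O(\sqrt\Delta)$ of each other. Hence $B=t_aV_a-t_bV_b$ is $O(\sqrt\Delta)$ in every $L^q$.

Write $\rho_{ab}=\cos\theta$. Then $\theta\to0$, since otherwise the left side of (4) would have a positive limit along a subsequence.

Let $J=W_a-W_b=H_a-H_b+B$ and $\bar W=(W_a+W_b)/2$. Then
$$
(W_a)_+(W_b)_-=(J^2/4-\bar W^2)_+\mathbf 1_{J>0},\qquad\{W_aW_b<0\}=\{|\bar W|<|J|/2\}.
$$
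The variable $(H_a+H_b)/2$ is independent of $(J,V_a,V_b)$. Its density $\psi$ is centered normal with variance in $[1/2,1]$, hence uniformly Lipschitz. Integrating this variable out gives
$$
\mathbb E[(W_a)_+(W_b)_-]=\tfrac16\,\mathbb E\big[J_+^3\,\psi(t_aV_a-B/2)\big]+O(\mathbb EJ^4),
$$
$$
\mathcal D_{ab}=\mathbb E\big[|J|\,\psi(t_aV_a-B/2)\big]+O(\mathbb EJ^2).
$$
Now $H_a-H_b$ is independent of $(V_a,V_b)$ and has variance $(1+o(1))\theta^2$. Also $\mathbb E\psi(t_aV_a)\to f$, and $\mathbb EH_+^3=\mathbb E|H|=\sqrt{2/\pi}$. Equation (4) becomes
$$
(1+o(1))\,\kappa_a\Delta=(1+o(1))\,\tfrac16\sqrt{2/\pi}\,f\theta^3+O\big(\theta^2\sqrt\Delta+\Delta^{3/2}\big).
$$
For every $\varepsilon>0$ we have $\theta^2\sqrt\Delta\le\varepsilon\theta^3+C_\varepsilon\Delta^{3/2}$. Therefore $\theta^3\sim3\sqrt{2\pi}\,\kappa_a\Delta/f$. Finally,
$$
\mathcal D_{ab}=(1+o(1))\sqrt{2/\pi}\,f\theta+O(\sqrt\Delta),
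$$
which is the stated formula. ∎

### D.2 Proof of Corollary 3.1

Here $p_\star(n_a)=T(\mathbb R_+^{n_a}\times\{0\})$ and $\delta_a=n_a/2$. For $n_a\le n_b$ and $\rho=\cos\theta$, a planar Gaussian integral and $K'=4\varphi$ give
$$
\frac{\varphi_{ab}}{n_a}=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\qquad\frac{K_{ab}}{n_a}=\frac{3\sin\theta\cos\theta+(\pi-\theta)(1+2\cos^2\theta)}{2\pi}-\frac14 .
$$
The first-order condition $\varphi_{ab}=n_b\rho/2$ is $\tan\theta-\theta=\pi(n_b/n_a-1)$. At its solution,
$$
S_{ab}=K_{ab}-2\rho\varphi_{ab}=\frac{n_a}4\Big(1-\frac{2\theta-\sin2\theta}\pi\Big).
$$
Theorem A.1 gives the limit law and the covariances. Theorem A.2 gives the angle, applied to the negatives of the padded unit interpolators with $p_a=\lfloor n_a/2+N^{2/3}\rfloor$.

As $\Delta=\tau'/\tau-1\to0$, we have $\theta^3\sim3\pi\Delta$, so $(2\theta-\sin2\theta)/\pi\sim4\Delta$. Hence
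$$
\mathrm{Var}\big(X(\tau')-X(\tau)\big)=\frac{\tau'-\tau}4+\frac\tau2\cdot\frac{2\theta-\sin2\theta}\pi\sim\frac94(\tau'-\tau).
$$

The correlation of $X(\tau)$ and $X(\tau')$ is a positive continuous function of $\tau'/\tau$. If $X$ were Markov, this function would be multiplicative, and so equal to $(\tau'/\tau)^{-\gamma}$ for some $\gamma$. Its expansion $1-\frac92\Delta+o(\Delta)$ forces $\gamma=9/2$. But as $\tau'/\tau\to\infty$ we have $\cos\theta\sim\tau/(\pi\tau')$, and the correlation is asymptotic to $4\pi^{-2}(\tau'/\tau)^{-3/2}$. Thus $X$ is not Markov. ∎
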